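# Trading elements for sensors: sharp error analysis for a statistical finite element method at high frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing error estimates for the statistical finite element method (statFEM) require an accurate finite element solution before any data are used. We prove that data can repair an inaccurate one, and we determine how many measurements this takes. For the Helmholtz equation with wavenumber $k$ in dimension $d\in\{2,3\}$, elements of degree $p$ and width $h$, and $n$ suitably placed noiseless sensors, the worst-case error of the statFEM posterior mean is of order
$$(hk)^p+(hk)^{2p}\,k^d/n$$
in the range $k^{d-1}+(hk)^{2p}k^d\lesssim n\lesssim k^d$. No other prior covariance, discrepancy term or sensor placement improves this order, and uniformly random sensors lose at most a logarithm. Thus $k^d/n$ replaces the norm of the solution operator in the classical pollution term, regardless of trapping and resonance. In particular, statFEM converges in regimes where the finite element solution and regression on the data both have errors of order one. We also obtain minimax rates for noisy data and a misspecified model. The main tool is a maximum norm estimate for nearly resonant finite element functions.

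## 1. Introduction

The statistical finite element method [12] places a Gaussian process (GP) prior on the source term of a partial differential equation (PDE), propagates it through a finite element solver, and conditions the result on sensor readings. It draws on two resources, the number $n_{\mathrm{FE}}$ of basis functions and the number $n$ of sensors. A basic question is whether one can be exchanged for the other.

Karvonen, Cirak and Girolami [16] bound the expected $L^2$-error of the posterior mean by
$$C_1n^{-1/2+\theta_1}+C_2\,n_{\mathrm{FE}}^{-\theta_2}\,n^{3/2}\tag{1}$$
for certain $\theta_1,\theta_2>0$. In this estimate more data call for a finer mesh. Both [16] and [24] compare the computed posterior with an ideal one based on exact PDE solves. Such a comparison says nothing when the finite element solution is wrong, which is when one would most like the data to help.

For a coercive problem, Céa's lemma shows that no element of the finite element space improves on the Galerkin solution by more than a constant factor in the energy norm. The question therefore matters most for indefinite problems, of which the Helmholtz equation is the standard example. Its Galerkin solution suffers from the *pollution effect* [1, 15]. If $C_{\mathrm{sol}}$ is the norm of the solution operator and $(hk)^{2p}C_{\mathrm{sol}}$ is small, the relative error for solutions oscillating at frequency $k$ is at most a multiple of
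$$(hk)^p+(hk)^{2p}\,C_{\mathrm{sol}};\tag{2}$$
see [11]. The first term is the best approximation error and the second is the pollution. Here $C_{\mathrm{sol}}$ is at least of order $k$. It can be exponentially large under trapping, and it is unbounded near the resonances of a cavity. A mesh can thus represent a wave accurately while the Galerkin solution on it is useless.

### 1.1. Contributions

We show that conditioning on $n$ point values replaces (2) with
$$(hk)^p+(hk)^{2p}\,\frac{k^d}{n}.\tag{3}$$
The method is the ordinary statFEM with a Matérn prior on the source, whose length-scale is at most comparable to the wavelength.

- Theorem 1 bounds the error for an arbitrary true response, noisy data and a misspecified model. Its constants do not involve the continuous or the discrete solution operator.
- Theorem 2 shows that (3) is the exact order of the best error over all prior covariances and sensor placements. On a polluted mesh with $hk\to0$, convergence is possible if and only if $n\gg(hk)^{2p}k^d$. This threshold is a vanishing fraction of the Nyquist number, which is of order $k^d$.
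- Theorem 3 shows that statFEM is minimax optimal as soon as $(hk)^{2p}$ is below the model error and the mesh can represent the response to the target accuracy. When noise dominates, the posterior standard deviation has the order of the worst-case error.

We never compare the computed posterior with an ideal one. We show instead that a nearly best approximation of the response solves the *discrete* equation with a source perturbed by $O((hk)^{2p})$. It is therefore plausible under the finite element prior, even when it is far from the prior mean. Theorem 4, a pointwise bound for discrete solutions, then shows that few sensors suffice to locate it.

### 1.2. Related work

Hermann, Bollhöfer and Römer [13] apply statFEM to reduced models of the Helmholtz equation, and Poot et al. [27] test it numerically as a means of learning discretisation error. State estimation from a background space and measurements is analysed in [3, 18], recovery of Helmholtz solutions from samples by expansion in exact solutions in [4], and regression under an imperfect PDE constraint in [7]. Pollution can also be removed by changing the discretisation [21, 26]. We are not aware of an earlier result that quantifies its removal by point data.

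Several of our tools are borrowed. The smoothed elliptic projection is due to Galkowski and Spence [11], building on Feng and Wu [8]. Theorem 4 is a finite element counterpart of the spectral cluster bounds of Hörmander [14] and Sogge [28]. Its proof uses a Morawetz multiplier in the manner of Perthame and Vega [25], and superapproximation [22]. The passage from pointwise bounds to random sampling follows [5]. The logarithm is removed by the halving argument of [23], randomised as in [6]. Lower bounds for approximating oscillatory functions are proved in [9], and pollution lower bounds for boundary element methods in [10].

## 2. Statistical finite element methods

Let $d\in\{2,3\}$ and let $\Omega\subset\mathbb R^d$ be a bounded domain of unit volume with smooth boundary $\Gamma$ and outward normal $\nu$. Each component of $\Gamma$ is assigned to either $\Gamma_D$ or $\Gamma_I$, one of which may be empty. Let $a$ be a real symmetric positive-definite matrix field and $q$ a positive function, both smooth on $\bar\Omega$. For $k\ge1$ we consider
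$$\mathcal Lu:=-k^{-2}\nabla\cdot(a\nabla u)-qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad k^{-1}\nu\cdot a\nabla u=\mathrm iu\ \text{ on }\Gamma_I.$$
This includes closed cavities and truncated scattering problems with any smooth sound-soft obstacle.

Functions are complex-valued, $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product, and
$$\|v\|_j^2=\sum_{|\alpha|\le j}k^{-2|\alpha|}\|\mathrm D^\alpha v\|_{L^2(\Omega)}^2 .$$
We write $\|v\|_{j,T}$ for the same norm on $T\subset\Omega$. On $H=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_D\}$, normed by $\|\cdot\|_1$, the problem has the sesquilinear form
$$B(u,v)=\int_\Omega\big(k^{-2}a\nabla u\cdot\nabla\bar v-qu\bar v\big)-\mathrm ik^{-1}\int_{\Gamma_I}u\bar v .$$

The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the domain, the coefficients, the orders of the Sobolev norms involved, and the constants in Assumptions 1 and 2. They never depend on $k$, $h$, $n$, the noise level or the true response.

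### 2.1. Finite element methods

**Assumption 1 (Finite elements).** The space $V\subset H\cap C(\bar\Omega)$ is a Lagrange space of degree $p\ge1$ on a shape-regular, quasi-uniform simplicial mesh of width $h\le1/k$ that fits $\Omega$ exactly. Elements not touching $\Gamma$ are affine. With $I$ the nodal interpolant,
$$\|z-Iz\|_0+hk\|z-Iz\|_1\lesssim(hk)^{j+1}\|z\|_{j+1},\qquad\|Iz\|_{L^\infty}\lesssim\|z\|_{L^\infty},\tag{4}$$
$$hk\|v\|_1\lesssim\|v\|_0,\qquad\|v\|_{L^\infty}\lesssim h^{-d/2}\|v\|_0,\tag{5}$$
$$\|\chi v-I(\chi v)\|_{1,T}\lesssim hk\|v\|_{1,T}.\tag{6}$$
Here $1\le j\le p$, $z\in H\cap H^{j+1}(\Omega)$, $v\in V$, $T$ is any element, and $\chi$ is smooth with $|\mathrm D^\alpha\chi|\lesssim k^{|\alpha|}$. Finally, the stiffness matrix $\mathbf A_{ij}=B(\phi_j,\phi_i)$ in the nodal basis is invertible.

Estimates (4)–(6) are the standard interpolation, inverse and superapproximation properties [2, 22]. Invertibility is needed to define statFEM, but we assume no bound on $\mathbf A^{-1}$.

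For a bounded antilinear functional $m$ on $H$, let $Sm\in V$ be the Galerkin solution, defined by $B(Sm,w)=m(w)$ for all $w\in V$. We identify $g\in L^2(\Omega)$ with $(g,\cdot)$.

### 2.2. Finite element posterior

The true response $u_t\in H\cap C(\Omega)$ is deterministic. At the points of a design $X=\{x_1,\dots,x_n\}\subset\Omega$ we observe the vector $\mathbf Y$ with entries
$$y_i=u_t(x_i)+\varepsilon_i .$$
The $\varepsilon_i$ are independent circular complex Gaussians of variance $\sigma^2\ge0$. A design may be random, but it is chosen independently of $u_t$ and the noise.

The source is modelled as a circular complex process $\mathrm{GP}(m,\tau^2K)$. The mean $m$ may be any bounded antilinear functional on $H$, so it can include an incident wave on $\Gamma_I$.

**Assumption 2 (Prior).** For some integer $s\ge0$, the reproducing kernel Hilbert space (RKHS) of $K$ lies between $H^s(\Omega)$ and $L^2(\Omega)$, with $\|g\|_0\lesssim\|g\|_K\lesssim\|g\|_s$.

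By the Fourier description of its RKHS, this holds for a Matérn kernel of any fixed smoothness with length-scale $\ell\lesssim1/k$ and variance $\ell^{-d}$. White noise is also allowed, with $\|\cdot\|_K=\|\cdot\|_0$.

The induced prior on $V$ has mean $Sm$ and covariance $\tau^2K^{\mathrm{FE}}$, where
$$K^{\mathrm{FE}}(x,y)=\boldsymbol\phi(x)^{\mathsf T}\mathbf A^{-1}\mathbf M\mathbf A^{-*}\boldsymbol\phi(y),\qquad\mathbf M_{ij}=\iint\phi_i(x)K(x,y)\phi_j(y)\,\mathrm dx\,\mathrm dy .$$
The likelihood uses a variance $\varsigma^2>0$, which may equal $\sigma^2$ or include a nugget. The posterior mean depends on $\tau$ and $\varsigma$ only through $\eta=\tau\sqrt n/\varsigma$:
$$\hat u(x)=Sm(x)+K^{\mathrm{FE}}(x,X)\big(K^{\mathrm{FE}}(X,X)+n\eta^{-2}\mathbf I_n\big)^{-1}\big(\mathbf Y-Sm(X)\big).\tag{7}$$
We denote the posterior variance at $x$ by $\operatorname{Var}(x)$.

## 3. Main results

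Assumptions 1 and 2 hold throughout, and the proofs are in Section 6. Set
$$\gamma=(hk)^p,\qquad\eta_0=\max\{k^{-1},\gamma^2\}.$$
The best approximation error and the model error are
$$\mathcal E(u)=\min_{v\in V}\|u-v\|_1,\qquad\delta(u)=\sup_{0\ne w\in V}\frac{|B(u,w)-m(w)|}{\|w\|_1}.$$
If the model is correct, then $\delta(u_t)=0$. If $u_t$ solves the PDE with source $f_t$ and bounded measurable coefficients $a_t$ and $q_t$, then
$$\delta(u_t)\lesssim\|f_t-m\|_{H^*}+\big(\|a_t-a\|_{L^\infty}+\|q_t-q\|_{L^\infty}\big)\|u_t\|_1 .$$

### 3.1. Finite element posterior

**Theorem 1.** *There is a constant $C$ for which the following holds for all $\eta\in[\eta_0,1]$.*

*(i) Let $0<\alpha\le1/2$ and $n\ge C\eta k^d\log(k/\alpha)$, and let the sensors be independent and uniform on $\Omega$. There is an event $G$ of probability at least $1-\alpha$, determined by $X$, such that for all $u_t$, all $m$ and $j\in\{0,1\}$,*
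$$\Big(\mathbb E\big[\mathbb 1_G\|u_t-\hat u\|_j^2\big]\Big)^{1/2}\le C\bigg[\Big((hk)^{1-j}+\frac{\gamma}{\eta}\Big)\mathcal E(u_t)+\frac{\delta(u_t)}{\eta}+\sigma\sqrt{\frac{\eta k^d}{n}}\,\bigg].\tag{8}$$

*(ii) If $n\ge C\eta k^d$, there is a random design of $n$ points, not depending on $u_t$ or $m$, for which (8) holds without the indicator.*

**Proof sketch.** Theorem 4 shows that point evaluation has squared norm $O(\eta k^d)$ in the norm that combines the $L^2$-norm with the prior penalty. Hence about $\eta k^d$ sensors make the posterior mean stable. We apply this stability to an elliptic projection of $u_t$, whose distance from the prior mean in the RKHS of $K^{\mathrm{FE}}$ is $O(\gamma\mathcal E(u_t)+\delta(u_t))$. ∎

**Remark 1.** For a correct model, noiseless data and $\eta\asymp n/k^d$ in the admissible range, part (ii) gives quasi-optimality with constant $O(1+\gamma k^d/n)$. So $O(k^{d-1}+\gamma k^d)$ sensors remove the pollution effect completely. This choice of $\eta$ requires no knowledge of $u_t$ or $C_{\mathrm{sol}}$.

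### 3.2. The exchange rate between sensors and elements

To isolate the discretisation error, suppose that $\sigma=0$ and that the model is correct, so that $m=B(u,\cdot)$ and $u_h=Sm$ is the Galerkin approximation of $u$. Consider the class
$$U=\{u\in H\cap H^{p+1}(\Omega):\|u\|_{p+1}\le1\}.$$

An *$n$-point correction* selects $n$ points and a subspace $\mathcal C\subset H^1(\Omega)$ of dimension at most $n$, possibly at random but independently of $u$. After seeing the data it returns some $\tilde u\in u_h+\mathcal C$. Every GP posterior mean with prior mean $u_h$ and a covariance chosen independently of $u$ has this form, with or without a discrepancy term. Let
$$e_n=\inf\ \sup_{u\in U}\big(\mathbb E\|u-\tilde u\|_1^2\big)^{1/2},$$
where the infimum is over all $n$-point corrections.

**Theorem 2.** *There are constants $c$ and $C$ such that, if $k\ge C$, $hk\le c$ and $1\le n\le ck^d$, then*
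$$e_n\gtrsim\gamma+\min\Big\{1,\ \gamma^2k,\ \gamma^2\frac{k^d}{n}\Big\}.\tag{9}$$
*If also $n\ge C\eta_0k^d$, then*
$$e_n\asymp(hk)^p+(hk)^{2p}\frac{k^d}{n},\tag{10}$$
*and statFEM attains this order.*

*Moreover, under the conditions of (9), for every fixed design $X$ there is $u\in U$ such that $u=u_h$ on $X$ and $\|u-u_h\|_1$ obeys the lower bound in (9).*

For fixed designs, the last statement extends the lower bound to covariances that are estimated from the data or depend on $m$. Indeed, data that agree with the prior mean leave it unchanged, whatever the covariance.

**Corollary 1.** *Let $k\to\infty$ and $hk\to0$ with $k(hk)^{2p}\ge1$. Then $e_n\to0$ if and only if*
$$\frac{n}{(hk)^{2p}k^d}\to\infty,$$
*and in that case statFEM converges uniformly over $U$.*

**Remark 2.** When $n\lesssim k^{d-1}$, $C_{\mathrm{sol}}\asymp k$ and $k\gamma^2$ is small, the lower bound (9) has the same order as the Galerkin bound (2). For such problems the sensors begin to improve the order of the error exactly at $n\asymp k^{d-1}$.

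### 3.3. Noise and misspecification

The other terms in (8) are optimal among all estimators, including those that solve the PDE exactly. Take $m=0$ and, for $\delta>0$, let
$$U_\delta=\{u\in U:\|B(u,\cdot)\|_{H^*}\le\delta\},\qquad r=\frac{\delta k^d}{n}+\Big(\frac{\delta\sigma^2k^d}{n}\Big)^{1/3}.$$

**Theorem 3.** *There are constants $c$ and $C$ such that the following holds when $C\max\{k^{-1},\delta\}\le\delta/r\le c$.*

*(i) Every design and every estimator $\tilde u$ based on $(X,\mathbf Y)$ satisfy $\sup_{u\in U_\delta}\mathbb E\|u-\tilde u\|_0^2\gtrsim r^2$.*

*(ii) Suppose that $hk\le c$, $(hk)^{2p}\le\delta$ and $(hk)^{p+1}\le r$. For a suitable $\eta\asymp\delta/r$ and the design of Theorem 1(ii), statFEM satisfies $\sup_{u\in U_\delta}\mathbb E\|u-\hat u\|_0^2\lesssim r^2$.*

*(iii) If, in addition, the second term of $r$ is the larger and $\varsigma=\sigma$, then $\int_\Omega\operatorname{Var}(x)\,\mathrm dx\asymp r^2$ almost surely.*

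## 4. Examples

**Two failing methods combine into a convergent one.** Take $d=3$, $p=1$, $h\asymp k^{-5/4}$ and $n\asymp k^{11/4}$, and consider the worst case over $U$ as $k\to\infty$. The Galerkin solution has error of order one by (9), since returning $u_h$ is a correction. Every estimator based on the readings alone, Matérn regression included, has error of order one by Lemma 6(i) below. Yet by (10) statFEM has error of order $k^{-1/4}$, which is the order of best approximation on this mesh. It uses $n_{\mathrm{FE}}\asymp k^{15/4}$ basis functions. By (9) with $n=1$, the Galerkin method needs $n_{\mathrm{FE}}\gtrsim k^{39/8}$ for the same accuracy.

**Fill distance does not suffice.** Let $a$ be the identity, let $q=1$, and take the grid $X=\Omega\cap(b\mathbb Z)^d$ with small spacing $b\ge\pi/k$. For a fixed non-zero $\chi\in C_c^\infty(\Omega)$, the function
$$u_t(x)=\chi(x)\sin(\pi x_1/b)\exp\big(\mathrm i\sqrt{k^2-\pi^2/b^2}\,x_2\big)$$
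vanishes on $X$ and satisfies $\|u_t\|_0\asymp\|u_t\|_{p+1}\asymp1$ and $\|\mathcal Lu_t\|_0\lesssim1/k$. With $m=0$ and $\sigma=0$ we obtain $\hat u=0$. By Theorem 1, the same number of random sensors recovers $u_t$ when $n\gg k^{d-1}\log k$ and $\gamma^2\le1/k$. Our results therefore cannot be expressed through the fill distance, as those of [16] are.

## 5. Concluding remarks

Since $n_{\mathrm{FE}}\asymp h^{-d}$, the pollution term in (10) is of order $k^{d+2p}/(n\,n_{\mathrm{FE}}^{2p/d})$. In this term, doubling the number of sensors is worth as much as multiplying the number of elements by $2^{d/(2p)}$. The analysis has the following limits.

- The modelled coefficients and the domain are smooth, the mesh is quasi-uniform, and all integrals are exact. Roughness of the true coefficients is covered only through $\delta(u_t)$.
- The design in Theorem 1(ii) rests on an existence theorem. Uniform random sensors are the practical choice.
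- Theorem 2 concerns corrections of a given Galerkin solution. It does not restrict methods that change the discretisation.
- The hyperparameters are prescribed. We have not shown that marginal likelihood selects a suitable $\eta$.

## 6. Proofs

### 6.1. An elliptic projection

This subsection follows [11]. Let $\mathcal A$ be the self-adjoint operator on $L^2(\Omega)$ with form $k^{-2}\int_\Omega a\nabla u\cdot\nabla\bar v$ on $H$. Set $M=2(1+\max q)$, let $P$ be the spectral projection of $\mathcal A$ onto $[0,M]$, and define
$$\tilde B(u,v)=B(u,v)+M(Pu,v).$$
Both forms are uniformly bounded on $H$, by the trace inequality $k^{-1}\|v\|^2_{L^2(\Gamma)}\lesssim\|v\|_1^2$. Since $\mathcal A/2+MP\ge M/2$, we have
$$\operatorname{Re}\tilde B(v,v)\gtrsim\|v\|_1^2,\qquad\text{and hence}\qquad\|Sg\|_1\lesssim\|Sg\|_0+\|g\|_0 .\tag{11}$$

**Lemma 1.** *For each $j\ge0$, $\|Pv\|_j\lesssim\|Pv\|_0$. If $z\in H$ satisfies*
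$$\tilde B(z,w)=(g,w)+k^{-1}\int_{\Gamma_I}\psi\bar w\quad\text{for all }w\in H,$$
*then $\|z\|_{j+2}\lesssim\|g\|_j+\|\psi\|_{j+1}$. The same holds for the adjoint form.*

**Proof.** For $z\in H$, elliptic regularity [20, Theorem 4.18] gives
$$\|z\|_{H^{j+2}(\Omega)}\lesssim\|z\|_{H^1(\Omega)}+\|\nabla\cdot(a\nabla z)\|_{H^j(\Omega)}+\|\nu\cdot a\nabla z\|_{H^{j+1/2}(\Gamma_I)}.\tag{12}$$
On the range of $P$ this yields $\|z\|_{j+2}\lesssim\|\mathcal Az\|_j+\|z\|_{j+1}$. That range is invariant under $\mathcal A$, and on it $\|\mathcal Az\|_0+\|z\|_1\lesssim\|z\|_0$. The first claim follows by induction.

For the second claim, coercivity gives $\|z\|_1\lesssim\|g\|_0+\|\psi\|_1$. Moreover, $-\nabla\cdot(a\nabla z)=k^2(g+qz-MPz)$ in $\Omega$ and $\nu\cdot a\nabla z=k(\mathrm iz+\psi)$ on $\Gamma_I$. Multiplying (12) by $k^{-j-2}$ gives
$$\|z\|_{j+2}\lesssim\|g\|_j+\|\psi\|_{j+1}+\|z\|_{j+1},$$
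and induction applies again. For the adjoint form only the sign of $\mathrm i$ changes. ∎

Define $\Pi u,\Pi^*u\in V$ by $\tilde B(u-\Pi u,w)=0$ and $\tilde B(w,u-\Pi^*u)=0$ for all $w\in V$.

**Lemma 2.** *Let $u\in H$, and let $e=u-\Pi u$ or $e=u-\Pi^*u$. Then*
$$\|e\|_1\lesssim\mathcal E(u),\qquad\|e\|_0\lesssim hk\,\mathcal E(u),\qquad\|Pe\|_0\lesssim\gamma\,\mathcal E(u).$$

**Proof.** The first bound is Céa's lemma. For $e=u-\Pi u$, let $z$ solve $\tilde B(w,z)=(w,g)$ for all $w\in H$. By (4) and Lemma 1,
$$|(e,g)|=|\tilde B(e,z-Iz)|\lesssim(hk)^j\|e\|_1\|g\|_{j-1},\qquad1\le j\le p .$$
Take $g=e$ with $j=1$, and then $g=Pe$ with $j=p$. The adjoint case is the same. ∎

### 6.2. A local energy estimate

Write $\Omega_x=\{y\in\Omega:|y-x|<4/k\}$. The next result says that an approximate solution cannot concentrate within a few wavelengths of a point, whether or not rays are trapped.

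**Proposition 1.** *Let $z\in H$ and $F\in L^2(\Omega)$ satisfy $B(z,w)=(F,w)$ for all $w\in H$. Then, for every $x\in\bar\Omega$,*
$$\|z\|_{1,\Omega_x}^2\lesssim k^{-1}\|z\|_1^2+\|F\|_0\|z\|_1 .$$

**Proof.** Lemma 1 gives $z\in H^2(\Omega)$. Dilate the domain by $k$, keeping the same notation. Then $-\nabla\cdot(a\nabla z)-qz=F$, with $\nu\cdot a\nabla z=\mathrm iz$ on $\Gamma_I$ and $|\nabla a|+|\nabla q|\lesssim1/k$. We must bound the squared $H^1$-norm of $z$ on balls of radius $4$ by a multiple of
$$Q=k^{-1}\|z\|_{H^1}^2+\|F\|_{L^2}\|z\|_{H^1}.$$
Put $\lambda=a\nabla z\cdot\nabla\bar z-q|z|^2$. Let $Z$ be a smooth real vector field with $|Z|\lesssim1$. Multiplying the equation by $2Z\cdot\nabla\bar z$, taking real parts and integrating by parts gives
$$2\operatorname{Re}\int\sum_{i,j,l}a_{ij}\,\partial_jz\,\partial_iZ_l\,\partial_l\bar z-\int(\nabla\cdot Z)\lambda+\int_\Gamma\Big[(Z\cdot\nu)\lambda-2\operatorname{Re}\big((\nu\cdot a\nabla z)\,Z\cdot\nabla\bar z\big)\Big]=O(Q).\tag{13}$$
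The right-hand side collects the terms containing $F$, $\nabla a$ and $\nabla q$.

*Step 1: the boundary.* Testing the equation with $z$ and taking imaginary parts gives $\int_{\Gamma_I}|z|^2\le Q$. Choose $Z$ with $|\mathrm DZ|\lesssim1/k$, equal to $a\nu$ on $\Gamma_I$ and to $-a\nu$ on $\Gamma_D$. The volume integrals in (13) are then $O(Q)$. The boundary integrand equals $(\nu\cdot a\nu)^2|\nabla z|^2$ on $\Gamma_D$ and $(\nu\cdot a\nu)\lambda-2|z|^2$ on $\Gamma_I$. Hence
$$\int_\Gamma\big(|\nabla z|^2+|z|^2\big)\lesssim Q.\tag{14}$$

*Step 2: the gradient.* Move any point of the closed domain to the origin. Let $a_0=a(0)$ and $R\ge4$, and set
$$\rho=(R^2+y\cdot a_0^{-1}y)^{1/2},\qquad Z=\frac y\rho,\qquad\varphi=\nabla\cdot Z=\frac{d-1}{\rho}+\frac{R^2}{\rho^3}.$$
Until $R$ is fixed, all constants are independent of it. Since $|a-a_0||\mathrm DZ|\lesssim1/k$, replacing $a$ by $a_0$ in the first integral of (13) costs $O(Q)$. By the Cauchy–Schwarz inequality, the resulting integrand satisfies
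$$\frac{a_0\nabla z\cdot\nabla\bar z}{\rho}-\frac{|y\cdot\nabla z|^2}{\rho^3}\ge\frac{R^2}{\rho^3}\,a_0\nabla z\cdot\nabla\bar z .$$
Next test the equation with $\varphi z$ and take real parts. Using (14) and $|\mathrm D^j\varphi|\lesssim\rho^{-1-j}$, we obtain
$$\int\varphi\lambda=-\frac12\int a\nabla\varphi\cdot\nabla|z|^2+O(Q)=\frac12\int|z|^2\,\nabla\cdot(a_0\nabla\varphi)+O(Q).$$
Direct differentiation gives
$$\nabla\cdot(a_0\nabla\varphi)=\frac{(d-1)(3-d)}{\rho^3}+\frac{6(3-d)R^2}{\rho^5}-\frac{15R^4}{\rho^7}\le\frac{7(3-d)}{\rho^3}.$$
Let $\mu$ be the supremum of $\int|z|^2$ over intersections of the domain with balls of radius $R$ centred in its closure. For $d=2$, covering the plane with squares of diameter $R$ gives $\int\rho^{-3}|z|^2\lesssim R^{-3}\mu$. For $d=3$, the preceding display is non-positive. In both cases (13) and (14) yield
$$\int_{|y|<2R}|\nabla z|^2\lesssim R^{-2}\mu+RQ.\tag{15}$$

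*Step 3: the function.* Let $0\le\chi\le1$ equal one for $|y|\le R$ and zero for $|y|\ge2R$, with $|\nabla\chi|\le1$. Testing with $\chi^2z$, taking real parts, and using $q\gtrsim1$ and Young's inequality gives
$$\int\chi^2|z|^2\lesssim\int_{|y|<2R}|\nabla z|^2+Q .$$
The origin was arbitrary, so (15) implies $\mu\lesssim R^{-2}\mu+RQ$. For a sufficiently large fixed $R$ we get $\mu\lesssim Q$. Together with (15), this proves the claim. ∎

### 6.3. A maximum norm estimate for finite elements

**Lemma 3.** *If $g\in L^2(\Omega)$ and $v=Sg$, then $|v(x)|\lesssim k^{d/2}(\|v\|_{1,\Omega_x}+\|g\|_0)$ for every $x\in\bar\Omega$.*

**Proof.** Write $t=\|v\|_{1,\Omega_x}+\|g\|_0$. Choose a real cutoff $\chi$ as in (6) that equals one within distance $1/k$ of $x$ and vanishes beyond distance $2/k$. Then $v'=I(\chi v)$ satisfies $v'(x)=v(x)$. For $w\in V$,
$$\begin{aligned}\tilde B(v',w)={}&\tilde B(v'-\chi v,w)+B\big(v,\chi w-I(\chi w)\big)+\big(g,I(\chi w)\big)+M\big(P(\chi v),w\big)\\&-k^{-2}\int_\Omega\bar w\,a\nabla\chi\cdot\nabla v+k^{-2}\int_\Omega v\,a\nabla\chi\cdot\nabla\bar w .\end{aligned}$$
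The interpolation errors are supported within distance $3/k$ of $x$. By (6) and (5), the first two terms are $O(t\,hk\|w\|_1)=O(t\|w\|_0)$. The next three are also $O(t\|w\|_0)$. After integration by parts, the last term equals
$$O(t\|w\|_0)+k^{-1}\int_{\Gamma_I}\psi\bar w,\qquad\psi=k^{-1}v\,\nu\cdot a\nabla\chi .$$
Here $\nu$ is extended smoothly to $\Omega$, so that $\|\psi\|_1\lesssim t$.

By the Riesz representation theorem, there is $g'\in V$ with $\|g'\|_0\lesssim t$ such that
$$\tilde B(v',w)=(g',w)+k^{-1}\int_{\Gamma_I}\psi\bar w\quad\text{for all }w\in V.$$
Let $z\in H$ solve the same equation for all $w\in H$. Then $v'=\Pi z$, and $\|z\|_2\lesssim t$ by Lemma 1. The scaled Sobolev inequality $\|z\|_{L^\infty}\lesssim k^{d/2}\|z\|_2$, together with (4), (5) and Lemma 2, gives
$$\|v'\|_{L^\infty}\lesssim\|Iz\|_{L^\infty}+h^{-d/2}\|\Pi z-Iz\|_0\lesssim k^{d/2}\big(1+(hk)^{2-d/2}\big)t\lesssim k^{d/2}t .\qquad∎$$

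**Theorem 4.** *For all $\eta\in[\eta_0,1]$ and $g\in L^2(\Omega)$,*
$$\|Sg\|_{L^\infty}^2\lesssim\eta k^d\big(\|Sg\|_0^2+\eta^{-2}\|g\|_0^2\big).$$

**Proof.** Let $v=Sg$. Define $z=z_1+z_2\in H$ by
$$\tilde B(z_1,w)=(g,w),\qquad\tilde B(z_2,w)=M(Pv,w)\qquad\text{for all }w\in H.$$
Then $v=\Pi z$. Lemma 1 gives $\|z_1\|_1\lesssim\|g\|_0$ and $\|z_2\|_{p+1}\lesssim\|v\|_0$. Hence $\|z\|_1\lesssim\|g\|_0+\|v\|_0$ and $\mathcal E(z)\lesssim\|g\|_0+\gamma\|v\|_0$.

The function $z$ satisfies $B(z,w)=(F,w)$ on $H$ with $F=g-MP(z-v)$. By Lemma 2,
$$\|z-v\|_1\lesssim\|g\|_0+\gamma\|v\|_0,\qquad\|F\|_0\lesssim\|g\|_0+\gamma^2\|v\|_0 .$$
Proposition 1 now gives
$$\|v\|_{1,\Omega_x}^2\lesssim\|z\|_{1,\Omega_x}^2+\|z-v\|_1^2\lesssim\eta_0\|v\|_0^2+\|g\|_0\|v\|_0+\|g\|_0^2\lesssim\eta\|v\|_0^2+\eta^{-1}\|g\|_0^2 .$$
The claim follows from Lemma 3. ∎

### 6.4. Sampling inequalities

The RKHS of $K$ is dense in $L^2(\Omega)$. Hence the RKHS of $K^{\mathrm{FE}}$ is all of $V$, with norm
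$$\|v\|_{\mathrm{FE}}=\min\{\|g\|_K:Sg=v\}.$$
Let $\|v\|_X^2=n^{-1}\sum_i|v(x_i)|^2$ and
$$N(v)^2=\|v\|_0^2+\eta^{-2}\|v\|_{\mathrm{FE}}^2,\qquad N_X(v)^2=\|v\|_X^2+\eta^{-2}\|v\|_{\mathrm{FE}}^2 .$$
We call $X$ *stable* if $N(v)\le2N_X(v)$ for all $v\in V$.

Equip $V$ with the Hilbert norm $N$, and let $\xi_x\in V$ represent evaluation at $x$. By Theorem 4 and Assumption 2, there is $D\ge1$ with
$$N(\xi_x)^2\le D\quad\text{for all }x,\qquad D\asymp\eta k^d.\tag{16}$$
The operator $\Sigma=\int_\Omega\xi_x\xi_x^*\,\mathrm dx$ has quadratic form $\|v\|_0^2$. Thus $0\preceq\Sigma\preceq\mathrm{Id}$ and $\operatorname{tr}\Sigma\le D$.

We use two results on matrices.

**Matrix Bernstein inequality** [29, Theorem 7.7.1]. Let $T_i$ be independent centred Hermitian matrices with $\lambda_{\max}(T_i)\le L$ and $\sum_i\mathbb ET_i^2\preceq\Theta$. For $t\ge\|\Theta\|^{1/2}+L/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iT_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}\Theta}{\|\Theta\|}\exp\Big(-\frac{t^2/2}{\|\Theta\|+Lt/3}\Big).$$

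**Rank-one discrepancy** ([17, Corollary 1.6], strengthening [19]). For finitely many complex vectors $b_i$ there are signs such that
$$\Big\|\sum_i\pm b_ib_i^*\Big\|\le4\Big\|\sum_i(b_ib_i^*)^2\Big\|^{1/2}.$$

**Proposition 2.** *Under the conditions of Theorem 1(i), $X$ is stable with probability at least $1-\alpha$. Under those of Theorem 1(ii), there is a random design that is almost surely stable. In both cases $\mathbb E\|e\|_X^2\le2\|e\|_0^2$ for every fixed $e\in L^2(\Omega)$.*

**Proof.** For uniform points take $T_i=(\Sigma-\xi_{x_i}\xi_{x_i}^*)/n$ and $L=D/n$. Then $\sum_i\mathbb ET_i^2\preceq(D/n)\Sigma$. Let $\Theta=(D/n)\Sigma'$, where $\Sigma'$ is obtained from $\Sigma$ by raising one largest eigenvalue to $1$. For $t=1/2$ and $n\ge9D$, the Bernstein bound is at most
$$4(D+1)\exp\big(-3n/(28D)\big),$$
which is at most $\alpha$ if the constant in Theorem 1(i) is large enough. Outside this event $N^2-N_X^2\le N^2/2$, so $X$ is stable. Also $\mathbb E\|e\|_X^2=\|e\|_0^2$.

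For the second design let $n_0=\lfloor n/2\rfloor$ and draw $2^Jn_0$ independent uniform points. Since $V$ is finite-dimensional, for large $J$ the average of $\xi_{x_i}\xi_{x_i}^*$ is within $1/8$ of $\Sigma$ with probability at least $1/2$. Condition on this event.

Put $\zeta_i=(\xi_{x_i},1)\in V\oplus\mathbb C$, so that $\|\zeta_i\|^2\le2D$. We split the index set into two parts recursively, $J$ times. To a set $\Lambda$ at level $j$ associate
$$T_\Lambda=\frac{2^{j-J}}{n_0}\sum_{i\in\Lambda}\zeta_i\zeta_i^* .$$
At the root, the norm is at most the sum of the norms of the two diagonal blocks, hence at most $17/8$. If $\|T_\Lambda\|\le3$, the discrepancy theorem splits $\Lambda$ into sets $\Lambda_\pm$ with
$$\|T_{\Lambda_\pm}-T_\Lambda\|\le4\big(6D\,2^{j-J}/n_0\big)^{1/2}.$$
The sum of these bounds over $j<J$ is at most $24(D/n_0)^{1/2}$, which is at most $1/8$ when $n\ge C\eta k^d$. By induction, every $T_\Lambda$ is within $1/8$ of the root operator.

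The two diagonal blocks show that each final set satisfies $|\Lambda|\le9n_0/8\le n$ and
$$\frac1{n_0}\sum_{i\in\Lambda}|v(x_i)|^2+\eta^{-2}\|v\|_{\mathrm{FE}}^2\ge\frac34N(v)^2\quad\text{for all }v\in V.$$
Choose one of the $2^J$ final sets uniformly, and add independent uniform points until there are $n$. Since $n_0\ge n/3$, this design is stable. The conditioning increases expectations of non-negative variables by at most a factor of two, so
$$\mathbb E\|e\|_X^2\le n^{-1}(2n_0+n)\|e\|_0^2\le2\|e\|_0^2.\qquad∎$$

### 6.5. Nearly resonant functions

The lower bounds use a large space of nearly resonant functions. Fix a ball $\Omega_*$ whose closure lies in $\Omega$.

**Lemma 4.** *There are constants $c_1$ and $C_1$ such that, for $C_1/k\le\eta\le c_1$, there is a space $W\subset C_c^\infty(\Omega_*)$ of dimension $n_W\asymp\eta k^d$ on which*
$$\|u\|_j\lesssim\|u\|_0,\qquad\|\mathcal Lu\|_j\lesssim\eta\|u\|_0,\qquad\|u\|_{L^\infty}^2\lesssim n_W\|u\|_0^2\tag{17}$$
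*for each $j\ge0$. If $hk$ is sufficiently small, then also $\mathcal E(u)\asymp\gamma\|u\|_0$ on $W$.*

**Proof.** Extend $a$ and $q$ from a neighbourhood of $\bar\Omega_*$ to smooth positive coefficients on a flat torus. Let $(\omega_i^2,\varphi_i)$ be the eigenpairs of $\mathcal T=-q^{-1}\nabla\cdot(a\nabla\,\cdot\,)$, orthonormal in $L^2(q\,\mathrm dx)$. Hörmander's local Weyl law [14] states that
$$\sum_{\omega_i\le\omega}|\varphi_i(x)|^2=\kappa(x)\omega^d+O(\omega^{d-1})$$
uniformly in $x$, where $\kappa$ is continuous and positive.

Let $E$ be the span of the $\varphi_i$ with $k<\omega_i\le(1+\eta)k$. If $C_1$ is large, the sum of $|\varphi_i(x)|^2$ over this band is comparable to $\eta k^d$ at every $x$. In particular $\dim E\asymp\eta k^d$.

Fix a non-zero $\chi\in C_c^\infty(\Omega_*)$ with $0\le\chi\le1$. The form $\int q\chi^2|w|^2$ on $E$ has eigenvalues in $[0,1]$ and trace at least $2c\dim E$ for some $c>0$. So at least $c\dim E$ of its eigenvalues are at least $c$. Let $W$ consist of the functions $u=\chi w$ with $w$ in the span of the corresponding eigenvectors. Then $\|u\|_0\asymp\|w\|_{L^2}$.

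Elliptic regularity on the torus bounds every scaled Sobolev norm on $E$ by the $L^2$-norm. This proves the first estimate in (17), and the bound on the band sum proves the third. The second follows from
$$\mathcal Lu=\chi q\,(k^{-2}\mathcal T-1)w-k^{-2}\big(2a\nabla\chi\cdot\nabla w+w\,\nabla\cdot(a\nabla\chi)\big),$$
because $(k^{-2}\mathcal T-1)w$ lies in $E$ and has norm $O(\eta\|w\|_{L^2})$, and $1/k\lesssim\eta$.

The upper bound on $\mathcal E(u)$ follows from (4). For the lower bound, the estimate $|B(u,u)|\lesssim\eta\|u\|_0^2$ implies $\|\nabla u\|_{L^2}\gtrsim k\|u\|_0$ if $c_1$ is small. Hölder's inequality for the Fourier transform then gives $|u|_{H^{p+1}}\gtrsim k^{p+1}\|u\|_0$.

For small $h$, every element $T$ meeting $\Omega_*$ is affine, so each $v\in V$ is a polynomial of degree at most $p$ on $T$. The scaled interpolation inequality for intermediate derivatives, applied to $\nabla(u-v)$, gives
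$$|u|_{H^{p+1}(T)}\lesssim h^{-p}\|\nabla(u-v)\|_{L^2(T)}+h|u|_{H^{p+2}(T)}.$$
Summing squares and dividing by $k^{p+1}$ yields $\|u\|_0\lesssim\gamma^{-1}\|u-v\|_1+hk\|u\|_0$. The last term is absorbed when $hk$ is small. ∎

**Lemma 5.** *Let $hk$ be sufficiently small. For $u\in W$, the Galerkin approximation $u_h$ satisfies*
$$\|u-u_h\|_1\gtrsim\Big(\gamma+\frac{\gamma^2}{\eta+\gamma^2}\Big)\|u\|_{p+1}.$$

**Proof.** Put $e=u-u_h$ and $e^*=u-\Pi^*u$. Compact support of $u$ and Galerkin orthogonality give $(e,\mathcal Lu)=B(e,u)=B(e,e^*)$. Since $e-e^*\in V$, we also have $\tilde B(e,e^*)=\tilde B(e^*,e^*)$. Therefore
$$\tilde B(e^*,e^*)=(e,\mathcal Lu+MPe^*).$$
By coercivity and Lemmas 2 and 4,
$$\gamma^2\|u\|_0^2\lesssim\|e^*\|_1^2\lesssim(\eta+\gamma^2)\|e\|_0\|u\|_0 .$$
Combine this with $\|e\|_1\ge\mathcal E(u)\gtrsim\gamma\|u\|_0$ and (17). ∎

**Lemma 6.** *Let $t>0$. For a design of $n$ points and an estimator $\tilde u$ based on $(X,\mathbf Y)$, let $\mathcal R$ be the supremum of $\mathbb E\|u-\tilde u\|_0^2$ over $u\in W$ with $\|u\|_0\le t$.*

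*(i) If $n_W\ge2n$, then $\mathcal R\ge t^2/2$.*

*(ii) In all cases, $\mathcal R\gtrsim\min\{t^2,\sigma^2n_W/n\}$.*

**Proof.** It suffices to bound a Bayes risk for each fixed $X$, with a prior that does not depend on $X$.

For (i), take $u$ uniform on the sphere of radius $t$ in $W$. Let $u'$ be its orthogonal projection onto the subspace of functions vanishing on $X$, which has dimension at least $n_W/2$. Changing the sign of $u'$ preserves both the prior and the data. The Bayes risk is therefore at least $\mathbb E\|u'\|_0^2\ge t^2/2$.

For (ii), assume $\sigma>0$. Let $\psi_j$ be an $L^2$-orthonormal basis of $W$. Take $u=b\sum_j\pm\psi_j$ with independent uniform signs and $b^2=\min\{t^2/n_W,\sigma^2/n\}$. By (17), $\sum_j|\psi_j(x)|^2\lesssim n_W$, so $\|\psi_j\|_X\lesssim1$ for at least half of the indices. For these indices, data laws differing only in the $j$th sign have Kullback–Leibler divergence $4nb^2\|\psi_j\|_X^2/\sigma^2\lesssim1$. By Assouad's argument [30, Section 2.7], each such index contributes at least a constant times $b^2$ to the Bayes risk. ∎

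### 6.6. Proofs of main results

**Proof of Theorem 1.** Use the designs of Proposition 2, and let $G$ be the event that $X$ is stable. Abbreviate $\mathcal E=\mathcal E(u_t)$ and $\delta=\delta(u_t)$. Define $u_*\in V$ by
$$\tilde B(u_*,w)=m(w)+M(Pu_t,w)\quad\text{for all }w\in V.$$
Then $\tilde B(\Pi u_t-u_*,w)=B(u_t,w)-m(w)$, so $\|\Pi u_t-u_*\|_1\lesssim\delta$. By Lemma 2, the deterministic function $e=u_t-u_*$ satisfies
$$\|e\|_j\lesssim(hk)^{1-j}\mathcal E+\delta\quad(j=0,1),\qquad\|Pe\|_0\lesssim\gamma\mathcal E+\delta.\tag{18}$$
The definition of $u_*$ also gives $v_*:=u_*-Sm=S(MPe)$. By Assumption 2 and Lemma 1,
$$\|v_*\|_{\mathrm{FE}}\lesssim\|Pe\|_s\lesssim\|Pe\|_0\lesssim\gamma\mathcal E+\delta.\tag{19}$$

By (7) and the representer theorem, $\hat u-Sm$ minimises $\|\mathbf Y-Sm-v\|_X^2+\eta^{-2}\|v\|_{\mathrm{FE}}^2$ over $v\in V$. Testing the normal equations with $w=\hat u-u_*$ gives
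$$N_X(w)^2=\frac1n\sum_{i=1}^n\big(e(x_i)+\varepsilon_i\big)\overline{w(x_i)}-\eta^{-2}\langle v_*,w\rangle_{\mathrm{FE}}.$$
With $\zeta=n^{-1}\sum_i\varepsilon_i\xi_{x_i}$, it follows that
$$N_X(w)^2\le\big(\|e\|_X+\eta^{-1}\|v_*\|_{\mathrm{FE}}\big)N_X(w)+N(\zeta)N(w).$$
On $G$ we have $N(w)\le2N_X(w)$. Also $\|w\|_1\lesssim N(w)$, by (11) and $\eta\le1$. Hence
$$\mathbb 1_G\|\hat u-u_*\|_1\lesssim\|e\|_X+\eta^{-1}\|v_*\|_{\mathrm{FE}}+N(\zeta).$$
Proposition 2 gives $\mathbb E\|e\|_X^2\le2\|e\|_0^2$, and (16) gives $\mathbb EN(\zeta)^2\le\sigma^2D/n$. Now (18), (19) and the triangle inequality prove (8). ∎

**Proof of Theorem 2.** Apply Lemma 4 with $\eta=C_2\max\{1/k,n/k^d\}$, where $C_2\ge C_1$ is so large that $n_W\ge2n$. The hypotheses ensure that $\eta\le c_1$. By Lemma 5, the linear map $Tu=u-u_h$ satisfies $\|Tu\|_1\ge\beta\|u\|_{p+1}$ on $W$, with $\beta$ comparable to the right-hand side of (9).

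Choose $u_1,\dots,u_{n_W}\in W$ such that the $Tu_j$ are orthogonal in $\|\cdot\|_1$ and have norm $\beta$. Then $u_j\in U$. For every subspace $\mathcal C$ of dimension at most $n$,
$$\sum_j\operatorname{dist}(Tu_j,\mathcal C)^2\ge\beta^2(n_W-n)\ge\beta^2n_W/2 .$$
Taking expectations and selecting the largest term proves (9).

Since $n_W>n$, for each fixed $X$ there is $u\in W$ with $\|u\|_{p+1}=1$ and $Tu=0$ on $X$. This proves the last statement.

If $n\ge C\eta_0k^d$, then (9) is the lower bound in (10). For the upper bound, apply Theorem 1(ii) with $\eta$ a small fixed multiple of $n/k^d$, noting that $\delta(u)=\sigma=0$ and $\mathcal E(u)\lesssim\gamma$ on $U$. ∎

**Proof of Corollary 1.** Here $\eta_0=\gamma^2\to0$. If $n/(\gamma^2k^d)\to\infty$, apply Theorem 1(ii) with $\eta=\min\{1,n/(Ck^d)\}$. The error is $O(\gamma+\gamma^2/\eta)$, which tends to zero. If the ratio is bounded along a subsequence, then eventually $n\le ck^d$ on that subsequence, and (9) bounds $e_n$ away from zero. ∎

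**Proof of Theorem 3.** Put $\eta_*=\delta/r$. The definition of $r$ and the hypotheses give
$$r\lesssim1,\qquad\eta_*k^d\le n,\qquad\sigma^2\eta_*k^d/n\le r^2.\tag{20}$$
If the first term of $r$ is the larger, then $\eta_*k^d\ge n/2$. Otherwise $\sigma^2\eta_*k^d/n\ge r^2/8$.

(i) Take $W$ from Lemma 4 with $\eta$ a large fixed multiple of $\eta_*$. By (17), the ball of radius $t$ in $W$ lies in $U_\delta$ when $t$ is a small fixed multiple of $r$. Apply Lemma 6(i) in the first case and Lemma 6(ii) in the second.

(ii) Let $\eta$ be a small fixed multiple of $\eta_*$. If the constants in the theorem are chosen suitably, both Theorem 1(ii) and Lemma 4 apply. By (8) and (20), the root mean square error is at most a constant times
$$(hk)^{p+1}+\frac{\gamma^2+\delta}{\eta}+\sigma\sqrt{\frac{\eta k^d}{n}}\lesssim r .$$

(iii) The posterior precision form on $V$ is $n\varsigma^{-2}N_X^2$. Thus
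$$\operatorname{Var}(x)=\frac{\varsigma^2}{n}\sup_{0\ne v\in V}\frac{|v(x)|^2}{N_X(v)^2},\tag{21}$$
which is at most $4\varsigma^2D/n$ for a stable design.

For the lower bound, let $W$ correspond to the present $\eta$. Each $u\in W$ satisfies
$$\Pi u=S\big(\mathcal Lu+MP(u-\Pi u)\big).$$
Lemmas 1, 2 and 4 give $\|\Pi u\|_{\mathrm{FE}}\lesssim\eta\|u\|_0$, and $\|\Pi u\|_0\ge\|u\|_0/2$ when $hk$ is small. So $\Pi W$ has dimension $n_W$, and $N(v)\lesssim\|v\|_0$ on it.

By (16), an $L^2$-orthonormal basis $\psi_j$ of $\Pi W$ satisfies $\sum_j|\psi_j(x)|^2\lesssim D\lesssim n_W$. Its Gram matrix $\mathbf G$ for the norm $N_X$ therefore has trace $O(n_W)$. Restricting the supremum in (21) to $\Pi W$ and integrating gives
$$\int_\Omega\operatorname{Var}(x)\,\mathrm dx\ge\frac{\varsigma^2}{n}\operatorname{tr}\mathbf G^{-1}\ge\frac{\varsigma^2}{n}\frac{n_W^2}{\operatorname{tr}\mathbf G}\gtrsim\frac{\varsigma^2\eta k^d}{n}.$$
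When $\varsigma=\sigma$ and the second term of $r$ is the larger, both bounds are of order $r^2$. ∎

## References

[1] I. Babuška, S. Sauter, Is the pollution effect of the FEM avoidable for the Helmholtz equation considering high wave numbers?, SIAM J. Numer. Anal. 34 (1997).

[2] C. Bernardi, Optimal finite-element interpolation on curved domains, SIAM J. Numer. Anal. 26 (1989).

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk, Data assimilation in reduced modeling, SIAM/ASA J. Uncertain. Quantif. 5 (2017).

[4] G. Chardon, A. Cohen, L. Daudet, Sampling and reconstruction of solutions to the Helmholtz equation, Sampl. Theory Signal Image Process. 13 (2014).

[5] A. Cohen, M. Davenport, D. Leviatan, On the stability and accuracy of least squares approximations, Found. Comput. Math. 13 (2013).

[6] M. Dolbeault, A. Cohen, Optimal pointwise sampling for $L^2$ approximation, J. Complexity 68 (2022).

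[7] N. Doumèche, Minimax rates for imperfect physics-informed regression, arXiv:2610.29532.

[8] X. Feng, H. Wu, Discontinuous Galerkin methods for the Helmholtz equation with large wave number, SIAM J. Numer. Anal. 47 (2009).

[9] J. Galkowski, Lower bounds for piecewise polynomial approximations of oscillatory functions, arXiv:2211.04757.

[10] J. Galkowski, M. Rachh, E. A. Spence, Helmholtz boundary integral methods and the pollution effect, arXiv:2507.22797.

[11] J. Galkowski, E. A. Spence, Sharp preasymptotic error bounds for the Helmholtz $h$-FEM, SIAM J. Numer. Anal. 63 (2025), arXiv:2301.03574.

[12] M. Girolami, E. Febrianto, G. Yin, F. Cirak, The statistical finite element method (statFEM) for coherent synthesis of observation data and model predictions, Comput. Methods Appl. Mech. Engrg. 375 (2021).

[13] L. Hermann, M. Bollhöfer, U. Römer, Statistical reduced order modelling for the parametric Helmholtz equation, arXiv:2407.04438.

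[14] L. Hörmander, The spectral function of an elliptic operator, Acta Math. 121 (1968).

[15] F. Ihlenburg, I. Babuška, Finite element solution of the Helmholtz equation with high wave number. Part II: The $h$-$p$ version of the FEM, SIAM J. Numer. Anal. 34 (1997).

[16] T. Karvonen, F. Cirak, M. Girolami, Error analysis for a statistical finite element method, arXiv:2201.07543.

[17] R. Kyng, K. Luh, Z. Song, Four deviations suffice for rank 1 matrices, Adv. Math. 375 (2020), arXiv:1901.06731.

[18] Y. Maday, A. T. Patera, J. D. Penn, M. Yano, A parameterized-background data-weak approach to variational data assimilation: formulation, analysis, and application to acoustics, Internat. J. Numer. Methods Engrg. 102 (2015).

[19] A. Marcus, D. Spielman, N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, Ann. of Math. 182 (2015).

[20] W. McLean, Strongly Elliptic Systems and Boundary Integral Equations, Cambridge University Press, 2000.

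[21] J. M. Melenk, S. Sauter, Wavenumber explicit convergence analysis for Galerkin discretizations of the Helmholtz equation, SIAM J. Numer. Anal. 49 (2011).

[22] J. Nitsche, A. Schatz, Interior estimates for Ritz–Galerkin methods, Math. Comp. 28 (1974).

[23] S. Nitzan, A. Olevskii, A. Ulanovskii, Exponential frames on unbounded sets, Proc. Amer. Math. Soc. 144 (2016).

[24] Y. Papandreou, J. Cockayne, M. Girolami, A. B. Duncan, Theoretical guarantees for the statistical finite element method, SIAM/ASA J. Uncertain. Quantif. 11 (2023).

[25] B. Perthame, L. Vega, Morrey–Campanato estimates for Helmholtz equations, J. Funct. Anal. 164 (1999).

[26] D. Peterseim, Eliminating the pollution effect in Helmholtz problems by local subscale correction, Math. Comp. 86 (2017).

[27] A. Poot, I. Rocha, P. Kerfriden, F. van der Meer, The Bayesian finite element method in inverse problems: a critical comparison between probabilistic models for discretization error, arXiv:2506.02815.

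[28] C. D. Sogge, Eigenfunction and Bochner Riesz estimates on manifolds with boundary, Math. Res. Lett. 9 (2002).

[29] J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).

[30] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
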